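# Gaps in the Trade-off between Volume and Fundamental Eigenvalue of Optimal Trusses

Claude

*Autonomous unpublished manuscript*

## Abstract

The lightest truss satisfying compliance constraints and a lower bound on the fundamental eigenvalue can be found by linear semidefinite programming. One expects that maximizing the eigenvalue with the resulting volume returns the original bound. The paper asks how often this fails, that is, how many jumps the optimal eigenvalue can have as a function of the volume. We prove that there are at most $2^{N_0}-1$ jumps, where $N_0$ is the number of free nodes carrying neither load nor non-structural mass. Exponential growth does occur: we construct planar trusses of one material, with two load cases, $10k$ free nodes and $N_0=4k$, that have at least $2^k-1$ jumps. Their volume–eigenvalue Pareto front has at least $2^k$ connected components. At every jump, the usual approximation by positive lower bounds on the bar volumes converges to a wrong value, which we determine. As an extension, we show that for two load cases it is NP-hard to decide whether a given interval contains an eigenvalue bound that is not returned. The constructions use bars of very different lengths. Whether one load case suffices is left open.

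## 1 Introduction

This paper concerns the relation between two basic problems of truss topology design. Both involve the smallest well-defined eigenvalue $\lambda_{\min}(x)$ of

$$K(x)w=\lambda(M(x)+M_0)w,$$

where $x\ge0$ is the vector of bar volumes. Subject to compliance constraints, one either minimizes the volume under the condition $\lambda_{\min}(x)\ge\lambda$, or maximizes $\lambda_{\min}(x)$ with volume at most $V$. Denote the optimal values by $V^*(\lambda)$ and $\lambda^*(V)$. The first problem is a linear semidefinite program (SDP) [10], and the second is quasiconvex [1].

Achtziger and Kočvara [1] showed that a suitably selected solution of either problem solves the other. In their Examples 4.1 and 4.2, the round trip $\lambda\mapsto V^*(\lambda)\mapsto\lambda^*(V^*(\lambda))$ also reproduces the data. In their Example 4.4, which takes place at the smallest admissible volume, it returns a larger number. We say that such a threshold $\lambda$ is *skipped*. Our question is: *how many separate bands of thresholds can one ground structure skip?*

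Earlier work suggests that there should be few. Where the mass matrix is positive definite, $-\lambda_{\min}$ is pseudoconvex [9], and the efficient frontier of a bicriteria linear-fractional program is connected [3]. General quasiconcave criteria, however, may have disconnected Pareto sets [12]. The function $\lambda_{\min}$ can be discontinuous where nodes vanish [1], and a regularization that copes with this is given in [8]. Disconnected feasible sets are known for frames [11], and discontinuities along Pareto fronts are known under minimum length scales [4]. In these last two settings the design problem itself is nonconvex. Parametric linear programs can have exponentially many *kinks* in their continuous value functions [7]; see [2] for complexity questions when the parameter enters the matrix. To our knowledge, the number of *jumps* of $\lambda^*$ has not been studied.

We first show that each jump occurs at the optimal volume of a purely static problem on a subset of the nodes. This gives the bound $2^{N_0}-1$, where $N_0$ counts the free nodes without load or non-structural mass. The opposite defect, a range of volumes on which $\lambda^*$ is constant, occurs at most once per free node. We also find the limit of the problems with constraints $x_i\ge\varepsilon$, for every volume above the smallest admissible one.

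The main result is that, with two load cases, the largest possible number of jumps is $2^{\Theta(N_0)}$, already for planar trusses of one material. In our examples the topology of the lightest truss displays the first $k$ binary digits of the suitably rescaled threshold. The optimal design is unique and constant on each of $2^k$ intervals of thresholds. The eigenvalue constraint is inactive on all these intervals, and yet the optimal volume rises from each one to the next. The construction borrows the geometrically decreasing scales of Klee and Minty [6] and the principle of analog-to-digital conversion by successive approximation.

Finally, we use the same trusses to prove that finding a skipped threshold in a given interval is NP-hard, again for two load cases.

The notation $A\succeq B$ ($A\succ B$) means that $A-B$ is positive semidefinite (definite), and $\langle A,B\rangle=\operatorname{tr}(AB)$. The vector of ones is $\mathbf 1$, and $\mathrm i$ is the imaginary unit.

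## 2 Optimal value functions, relations

### 2.1 Basic notations

We consider a ground structure with $m$ bars and $N$ free nodes. All other nodes are fixed, and each bar has at least one free end. For a set $S$ of free nodes, $\mathbb R^S\subseteq\mathbb R^n$ is the space of displacements vanishing outside $S$. A symmetric matrix *lives on* $S$ if its range lies in $\mathbb R^S$.

We have $K(x)=\sum x_iK_i$ and $M(x)=\sum x_iM_i$. The matrices $K_i,M_i\succeq0$ live on the free ends of bar $i$, and $M_i$ is positive definite there. We assume $K(\mathbf 1)\succ0$ and $M_0\succeq0$. Let $S(x)$ be the set of free nodes incident with a bar of positive volume. Thus $M(x)$ is positive definite on $\mathbb R^{S(x)}$.

By [1, Prop. 2.2], the function

$$\lambda_{\min}(x)=\sup\{\lambda\mid K(x)-\lambda(M(x)+M_0)\succeq0\}$$

is finite, nonnegative and upper semicontinuous for $x\ge0$, $x\ne0$. For $\lambda\ge0$ the definition gives

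$$\lambda_{\min}(x)>\lambda\iff\begin{cases}M_0\text{ lives on }S(x),\text{ and}\\ K(x)-\lambda(M(x)+M_0)\text{ is positive definite on }\mathbb R^{S(x)}.\end{cases}\tag{1}$$

The compliances for the loads $f_1,\dots,f_{n_\ell}\ne0$ are

$$c_\ell(x)=\sup_u\{2f_\ell^Tu-u^TK(x)u\}.$$

They are convex, lower semicontinuous, nonincreasing in $x$, and homogeneous of degree $-1$. Fix $\overline\gamma>0$ and put

$$\mathcal C=\{x\ge0\mid c_\ell(x)\le\overline\gamma\text{ for all }\ell\},\qquad \operatorname{vol}(x)=\sum_ix_i.$$

The set $\mathcal C$ is nonempty, closed and convex, and $0\notin\mathcal C$. A free node is *optional* if the corresponding components of all $f_\ell$ and the corresponding rows of $M_0$ vanish. The number of optional nodes is $N_0$.

### 2.2 The two formulations

**The minimum volume problem.** For $\lambda\ge0$,

$$V^*(\lambda)=\min\{\operatorname{vol}(x)\mid x\in\mathcal C,\ \lambda_{\min}(x)\ge\lambda\}.\tag{$\mathrm P_{\rm vol}$}$$

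**The maximum eigenvalue problem.** For $V\ge V_{\min}:=V^*(0)$,

$$\lambda^*(V)=\max\{\lambda_{\min}(x)\mid x\in\mathcal C,\ \operatorname{vol}(x)\le V\}.\tag{$\mathrm P_{\rm eig}$}$$

By compactness and upper semicontinuity, both problems have solutions whenever they are feasible, and the nondecreasing function $\lambda^*$ is continuous from the right. A *jump* is a volume $V>V_{\min}$ at which the left limit satisfies $\lambda^*(V-)<\lambda^*(V)$.

A threshold $\lambda$ is *skipped* if $(\mathrm P_{\rm vol})$ has a solution with $\lambda_{\min}(x)>\lambda$. Equivalently, $(\mathrm P_{\rm vol})$ is feasible and $\lambda^*(V^*(\lambda))>\lambda$. Since $\lambda^*(V)<\lambda$ for $V<V^*(\lambda)$, we have

$$\lambda\text{ skipped},\quad V^*(\lambda)>V_{\min}\quad\Longrightarrow\quad V^*(\lambda)\text{ is a jump}.\tag{2}$$

Conversely, at a jump $V$ all thresholds strictly between $\lambda^*(V-)$ and $\lambda^*(V)$ are skipped.

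### 2.3 Jumps and flat pieces

The following lemma describes directions in which a design can be moved when its eigenvalue constraint is inactive.

**Lemma 2.1.** *Let $\lambda_{\min}(x)>\lambda\ge0$ and $y\ge0$. Suppose that $K(y)-\lambda M(y)$ is positive definite on $\mathbb R^{S(y)\setminus S(x)}$; this is no restriction if $S(y)\subseteq S(x)$. Then $\lambda_{\min}((1-s)x+sy)\ge\lambda$ for all small $s>0$.*

*Proof.* Evaluate $K-\lambda(M+M_0)$ at $(1-s)x+sy$. By (1), this matrix lives on $S(x)\cup S(y)$. Partition it according to $S(x)$ and $S(y)\setminus S(x)$. The first diagonal block tends to a positive definite matrix as $s\to0$. The second is $s$ times a positive definite matrix, and the off-diagonal block is $O(s)$. Hence the Schur complement of the first block is positive definite for small $s>0$. □

For a set $S$ of free nodes and a free node $p$, define

$$V_S=\inf\{\operatorname{vol}(x)\mid x\in\mathcal C,\ S(x)\subseteq S\},$$

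$$\Lambda_p=\sup\{\lambda\mid K(y)\succeq\lambda M(y)\text{ for some }y\ge0\text{ with }p\in S(y)\}.$$

Notice that $V_S$ involves no mass matrices, while $\Lambda_p$ involves neither the loads nor $M_0$.

**Theorem 2.2.** *Let $x$ solve $(\mathrm P_{\rm eig})$ with volume bound $V$.*

*(a) If $V$ is a jump, then $V=V_{S(x)}$. There are at most $2^{N_0}-1$ jumps.*

*(b) If $\operatorname{vol}(x)<V$, then $\lambda^*(V)=\min_{p\in S(x)}\Lambda_p$. Hence $\lambda^*$ has at most $N$ maximal intervals of constancy of positive length.*

*Proof.* (a) Choose $\lambda$ with $\lambda^*(V-)<\lambda<\lambda^*(V)$. Suppose that some $y\in\mathcal C$ has $S(y)\subseteq S(x)$ and $\operatorname{vol}(y)<V$. Lemma 2.1 gives a design in $\mathcal C$ with volume below $V$ and eigenvalue at least $\lambda$, a contradiction. Thus $V\le V_{S(x)}\le\operatorname{vol}(x)\le V$.

The set $S(x)$ contains all non-optional nodes, by (1) and finiteness of the compliances. It does not contain all free nodes, because $V>V_{\min}$. This leaves $2^{N_0}-1$ possibilities.

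(b) Put $\lambda=\lambda^*(V)$. The design $x+s\mathbf 1$ is feasible for small $s>0$, so $\lambda>0$. Since $K(x)\succeq\lambda M(x)$, we have $\lambda\le\Lambda_p$ for all $p\in S(x)$.

Suppose that all these inequalities are strict. Adding designs from the definition of $\Lambda_p$, we obtain $y\ge0$ such that $S(y)\supseteq S(x)$ and $K(y)-\lambda M(y)$ is positive definite on $\mathbb R^{S(y)}$. For small $s>0$ the design $x+sy$ is feasible, and (1) gives $\lambda_{\min}(x+sy)>\lambda$. This contradicts optimality. □

Part (b) is analogous to the bound on the number of expansion factors in von Neumann's growth model [5].

The *Pareto front* is the set of pairs $(\operatorname{vol}(x),\lambda_{\min}(x))$, $x\in\mathcal C$, that cannot be improved in one component without worsening the other.

**Corollary 2.3.** *If there are $\nu$ jumps, the Pareto front has at least $\nu+1$ and at most $\nu+N+1$ connected components.*

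*Proof.* The front is the graph of $\lambda^*$ over the set $D$ of those $V$ for which $\lambda^*(V')<\lambda^*(V)$ whenever $V_{\min}\le V'<V$. The set $D$ contains $V_{\min}$ and all jumps, and the corresponding points lie in different components. By Theorem 2.2(b), $D$ is a union of at most $N+1$ intervals. Cutting these at the jumps leaves at most $\nu+N+1$ intervals on which $\lambda^*$ is continuous. □

### 2.4 The effect of positive lower bounds

Let $\lambda^*_\varepsilon(V)$ be the optimal value of $(\mathrm P_{\rm eig})$ with the additional constraints $x_i\ge\varepsilon$. It is known that this approximation may fail [1, 8]. Its limit can be given exactly. Put $\Lambda=\min_p\Lambda_p$.

**Theorem 2.4.** *For every $V>V_{\min}$,*

$$\lim_{\varepsilon\downarrow0}\lambda^*_\varepsilon(V)=\min\{\lambda^*(V-),\Lambda\}.$$

*In particular, the limit is smaller than $\lambda^*(V)$ at every jump.*

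*Proof.* The limit is the supremum of $\lambda_{\min}$ over the feasible designs $x>0$, which exist since $V>V_{\min}$. Every such design has $\lambda_{\min}(x)\le\Lambda$. Applying Lemma 2.1 with a design $y\in\mathcal C$ of volume $V_{\min}$ also gives $\lambda_{\min}(x)\le\lambda^*(V-)$.

Conversely, let $0\le\lambda<\min\{\lambda^*(V-),\Lambda\}$. Choose $x\in\mathcal C$ with $\operatorname{vol}(x)<V$ and $\lambda_{\min}(x)\ge\lambda$. As above, there is $y\ge0$ with $K(y)-\lambda M(y)\succ0$. After adding a small multiple of $\mathbf 1$ we may assume $y>0$. For small $s>0$, the design $x+sy$ is positive and feasible, and its eigenvalue is at least $\lambda$. □

## 3 An SDP certificate for skipped thresholds

From now on $M_0=0$. Given a ground structure with two loads $f_1,f_2$, put $c=c_1+c_2$ and consider the convex problem

$$J^*(\lambda)=\min\{J(x):=\operatorname{vol}(x)+c(x)\mid x\ge0,\ K(x)-\lambda M(x)\succeq0\}.\tag{$\mathrm Q_\lambda$}$$

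A solution is required to have finite $J$. We call it *slack* if $\lambda_{\min}(x)>\lambda$.

The *double* of the ground structure consists of two separate translates of it. Its two load cases are $(f_1,f_2)$ and $(f_2,f_1)$, and its compliance bound is $\overline\gamma=1$.

**Lemma 3.1.** *For the double, $V^*(\lambda)=J^*(\lambda)^2/2$. The threshold $\lambda$ is skipped if and only if $(\mathrm Q_\lambda)$ has a slack solution.*

*Proof.* We have $\min_{s>0}J(sz)=2\sqrt{\operatorname{vol}(z)c(z)}$. Let $(x,y)$ be feasible for $(\mathrm P_{\rm vol})$ and put $z=(x+y)/2$. Then $\lambda_{\min}(z)\ge\lambda_{\min}(x,y)$, and

$$c(z)\le\tfrac12(c(x)+c(y))\le1,\qquad \operatorname{vol}(x,y)\ge2\operatorname{vol}(z)c(z)\ge\tfrac12J^*(\lambda)^2.\tag{3}$$

Conversely, scale a solution $z$ of $(\mathrm Q_\lambda)$ so that $c(z)=1$. Then $(z,z)$ is feasible for $(\mathrm P_{\rm vol})$, has volume $J^*(\lambda)^2/2$, and has the same smallest eigenvalue as $z$. It follows that (3) holds with equality throughout for every optimal $(x,y)$, so a multiple of $(x+y)/2$ solves $(\mathrm Q_\lambda)$. This proves both assertions. □

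It is convenient to combine the loads into the complex vector $f=f_1+\mathrm if_2$. Write the strain of bar $i$ as $b_i^Tu/l_i$, with any normalization $l_i>0$, so that $K_i=b_ib_i^T/l_i^2$.

**Definition 3.1.** Let $I$ be a set of bars, and let $S$ be the set of their free ends. We call $I$ *determinate* if $(b_i)_{i\in I}$ is a basis of $\mathbb R^S$ and $f=\sum_{i\in I}q_ib_i$ with nonzero *forces* $q_i\in\mathbb C$. Its *design* is $x_i=l_i|q_i|$ for $i\in I$, and $x_i=0$ otherwise.

A determinate set is *certified at* $\lambda$ if there are $u\in\mathbb C^n$ and a real matrix $Z\succeq0$, living on the complement of $S$, such that

$$b_i^Tu=l_i\,q_i/|q_i|\qquad(i\in I),\tag{4}$$

$$|b_i^Tu|^2/l_i^2+\langle Z,K_i-\lambda M_i\rangle<1\qquad(i\notin I).\tag{5}$$

These notions are unaffected by invertible linear changes of coordinates at the individual nodes. The next proposition rests on the usual weak duality argument.

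**Proposition 3.2.** *Let $I$ be certified at $\lambda\ge0$, and let $x$ be its design.*

*(a) If $\lambda_{\min}(x)>\lambda$, then $x$ is the unique solution of $(\mathrm Q_\lambda)$.*

*(b) Let $\lambda_{\min}(x)\le\lambda$. Suppose that some node $p$ belongs to $S(y)$ whenever $J(y)<\infty$, and that $K(x)-\lambda M(x)$ is positive definite on $\mathbb R^{S\setminus\{p\}}$. Then $(\mathrm Q_\lambda)$ has no slack solution.*

*Proof.* For $y\ge0$ supported in $I$, using the functionals $b_i^T$ as coordinates gives

$$c(y)=\sum_{i\in I}x_i^2/y_i.\tag{6}$$

Thus $J(x)=2\operatorname{vol}(x)$, and $x$ is the unique minimizer of $J$ among these designs.

Let $R_i>0$ be the difference between the two sides of (5). By (4), $\bar f^Tu=\operatorname{vol}(x)$. Moreover, $\langle Z,K_i-\lambda M_i\rangle=0$ for $i\in I$. Every $y$ feasible for $(\mathrm Q_\lambda)$ therefore satisfies

$$\begin{aligned}J(y)&\ge\operatorname{vol}(y)+2\operatorname{Re}(\bar f^Tu)-\bar u^TK(y)u-\langle Z,K(y)-\lambda M(y)\rangle\\&=J(x)+\sum_{i\notin I}R_iy_i.\end{aligned}$$

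Hence $J(y)>J(x)$ for every feasible $y\ne x$, which proves (a).

For (b), suppose that $y$ is a slack solution. Then $y\ne x$, so $J(y)>J(x)$. Since $p\in S(y)$, Lemma 2.1 shows that $(1-s)y+sx$ is feasible for small $s>0$. By convexity its objective value is below $J(y)$, a contradiction. □

In case (a) the multiplier $Z$ sits on nodes that the optimal truss does not contain. This is how an inactive eigenvalue constraint can raise the optimal volume.

## 4 Trusses with exponentially many jumps

All bars have unit Young's modulus and unit density. The strain of a bar from $X$ to $Y$ is

$$(Y-X)^T(u_Y-u_X)/\|Y-X\|^2,\tag{7}$$

and its mass form is

$$u^TM_iu=m_1(\|u_X\|^2+\|u_Y\|^2)+2m_2\,u_X^Tu_Y.$$

Either the lumped choice $(m_1,m_2)=(\frac12,0)$ or the consistent choice $(\frac13,\frac16)$ may be fixed.

### 4.1 The ground structure

We stack $k$ cells into a *tower*; see Figure 1. Cell $j$ can transmit its loads through either of two nodes, $A_j$ and $B_j$. The route through $A_j$ is slightly lighter, but it has a soft horizontal mode whose eigenvalue increases with the force arriving from above. If this eigenvalue is too small, the optimum uses $B_j$. Doing so multiplies the force passed downwards by a factor $g_j$, and thereby changes the test made in the next cell.

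```
              P(j,2)
             /      \
            / P(j,1) \
           / /      \ \
  #------ B_j        A_j ----------------#
             \      /
              P(j,-1)
                 |
             P(j+1,2)
```

Figure 1: One cell, not to scale. The symbol # marks a support. The short stays at the nodes $P_{j,r}$ are omitted.

The data are numbers $\delta,g_j,\theta_j$ with

$$0<\delta\le1,\qquad g_j\ge1,\qquad\prod_{j=1}^kg_j\le2,\qquad\tfrac12\le\theta_j\le1,\tag{8}$$

and a parameter $\eta\in(0,1]$, which will be chosen last. Put

$$\sigma=10^{-4}\delta,\qquad\beta=\sigma^2/10,\qquad\tau=\beta^2/50,\qquad\alpha_j=\eta\sigma\tau^j,$$

and $\kappa_{j,-1}=(g_j-1)/\beta$, $\kappa_{j,1}=\kappa_{j,2}=0$.

**Nodes.** Let $H_1=0$ and $H_{j+1}=H_j-\tau^j-3\tau^{j+1}$. Cell $j$ has the five free nodes

$$A_j=(\alpha_j\tau^j,H_j),\qquad B_j=(-\beta\tau^j,H_j),\qquad P_{j,r}=(0,H_j+r\tau^j),\quad r\in\{-1,1,2\}.$$

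The node $P_{k+1,2}$, given by the same formula, is fixed.

**Bars.** Cell $j$ has twelve bars:

- six *arms* $A_jP_{j,r}$ and $B_jP_{j,r}$;
- two *braces*, from $A_j$ to a support at $A_j+(1/\eta,0)$, and from $B_j$ to a support at $B_j-(\sigma\tau^j/\beta,0)$;
- three *stays*, from $P_{j,r}$ to a support at $P_{j,r}-\eta(1,\kappa_{j,r})/(1+\kappa_{j,r}^2)$;
- one *link* $P_{j,-1}P_{j+1,2}$.

**Coordinates.** We write the displacements of $A_j$, $B_j$ and $P_{j,r}$, respectively, as

$$\Big(-\frac{h_j^A}{\eta\tau^j},\,v_j^A\Big),\qquad\Big(\frac{\sigma h_j^B}{\beta},\,v_j^B\Big),\qquad(w_{j,r}-\kappa_{j,r}v_{j,r},\,v_{j,r}),$$

with $v_{k+1,2}=0$. Substitution into (7) gives the following strains $b_i^Tu/l_i$.

| bar | $b_i^Tu$ | $l_i$ |
|---|---|---|
| $A_jP_{j,r}$ | $\operatorname{sgn}(r)(v_{j,r}-v_j^A)-[\sigma h_j^A+\alpha_j(w_{j,r}-\kappa_{j,r}v_{j,r})]/\lvert r\rvert$ | $\tau^j(r^2+\alpha_j^2)/\lvert r\rvert$ |
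| $B_jP_{j,r}$ | $\operatorname{sgn}(r)(v_{j,r}-v_j^B)-[\sigma h_j^B-\beta(w_{j,r}-\kappa_{j,r}v_{j,r})]/\lvert r\rvert$ | $\tau^j(r^2+\beta^2)/\lvert r\rvert$ |
| brace | $h_j^A$ or $h_j^B$ | $\tau^j$ |
| stay | $w_{j,r}$ | $\eta$ |
| link | $v_{j,-1}-v_{j+1,2}$ | $\tau^{j+1}$ |

Notice that $v_{j,-1}$ has the coefficient $-g_j$ in the arm $B_jP_{j,-1}$.

Put $\widetilde M_i=\eta^2M_i/m_1$. In the new coordinates, $b_i$, $l_i$ and $\widetilde M_i$ are polynomials in $\eta$ of degree at most two. At $\eta=0$,

$$u^T\widetilde M_iu=\begin{cases}(h_j^A/\tau^j)^2&\text{if bar }i\text{ is incident with }A_j,\\0&\text{if it is incident with none of }A_1,\dots,A_k.\end{cases}\tag{9}$$

**Loads.** The two loads are defined by

$$f^Tu=v_{1,2}+\sum_{j,r}w_{j,r}+\mathrm i\sum_j\theta_j(v_{j,1}-v_{j,2}).$$

The optional nodes are exactly the $A_j$ and the $B_j$.

### 4.2 The candidate designs

For a word $\xi\in\{0,1\}^k$, let $I_\xi$ consist of all stays and links, the four bars at $A_j$ when $\xi_j=0$, and the four bars at $B_j$ when $\xi_j=1$. We call the selected node *present* and the other one *absent*. Put

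$$C_j=\prod_{j'<j}g_{j'}^{\xi_{j'}}\in[1,2],\qquad t_j=C_j/\theta_j\in[1,4].$$

Consider the equations $\sum_{i\in I_\xi}q_ib_i=f$ at $\eta=0$. Proceed from the top cell downwards. In each cell take the coordinates in the order $v_{j,2}$, $v_{j,1}$, then $v$ and $h$ of the present node, then $v_{j,-1}$ and the $w_{j,r}$. Each equation introduces exactly one new force with a nonzero coefficient, so the $b_i$ form a basis.

Index the present arms of cell $j$ by $r\in\{-1,1,2\}$, and the present brace by $r=0$. Their forces are

$$q_2=C_j-\mathrm i\theta_j,\qquad q_1=\mathrm i\theta_j,\qquad q_{-1}=C_j,\qquad q_0=\sigma\sum_{r\ne0}\frac{q_r}{|r|}=\frac\sigma2(3C_j+\mathrm i\theta_j).\tag{10}$$

The link has force $C_{j+1}$, and the stays have forces $1-\xi_j\beta q_r/|r|$. All forces have modulus at least $\sigma$.

Let $\pi_r>0$ be the four numbers with sum one that are proportional to $|q_0|$ for $r=0$ and to $|r||q_r|$ for $r\ne0$. When $A_j$ is present, they are the shares of the four bars in the total volume incident with $A_j$. By (10), $\pi_0=\Phi(t_j)$, where

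$$\Phi(t)=\frac{\sigma\varphi(t)}{1+\sigma\varphi(t)},\qquad\varphi(t)=\frac{\sqrt{9t^2+1}}{2\,(1+t+2\sqrt{1+t^2})}.$$

**Lemma 4.1.** *On $[1,4]$ we have $0<\Phi\le\sigma$ and $\Phi'\ge\sigma/1350$. In particular, $\Phi(t')-\Phi(t)\ge2\sigma^2$ if $t'\ge t+\delta$.*

*Proof.* With $s=1/t\in(0,1]$,

$$\frac{d\ln\varphi}{ds}=\frac{s}{9+s^2}-\frac{1+2s/\sqrt{1+s^2}}{1+s+2\sqrt{1+s^2}}\le\frac19-\frac15=-\frac4{45}.$$

Thus $0.3<\varphi(1)\le\varphi(t)\le\varphi(\infty)=\frac12$. On $[1,4]$ this gives $\varphi'\ge0.3\cdot\frac4{45}\cdot\frac1{16}=\frac1{600}$. Now use $\Phi'=\sigma\varphi'/(1+\sigma\varphi)^2$ and $\delta=10^4\sigma$. □

We parametrize thresholds by

$$\lambda(t)=\eta^2\Phi(t)/m_1,\qquad t\in[1,4],$$

so that $\lambda(t)M_i=\Phi(t)\widetilde M_i$.

### 4.3 Verification of the certificate

**Proposition 4.2.** *Assume (8). There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, every $I_\xi$ is determinate. Moreover, for every $t\in[1,4]$, the set $I_\xi$ and its design $x^\xi$ have the following properties.*

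*(a) If $t_j\le t-\delta$ whenever $\xi_j=1$, then $I_\xi$ is certified at $\lambda(t)$.*

*(b) Let $S'\subseteq S(x^\xi)$, and let $t_j\ge t+\delta$ whenever $A_j\in S'$. Then $K(x^\xi)-\lambda(t)M(x^\xi)$ is positive definite on $\mathbb R^{S'}$.*

*(c) If $\xi_j=0$ and $t_j\le t-\delta$ for some $j$, then $\lambda_{\min}(x^\xi)<\lambda(t)$.*

*If $\delta$ and all $g_j,\theta_j$ are rational with total encoding length $L$, one may take $\eta_0=2^{-p(L)}$ for a fixed polynomial $p$.*

*Proof.* In Steps 1–4 we establish the required inequalities, with margins, at $\eta=0$. There the matrices $K_i$ of the stays are undefined, but they do not occur in (4) or (5). Step 5 passes to $\eta>0$.

*Step 1: the present nodes.* Define $u$ on the nodes of $I_\xi$ by (4). Then all $w_{j,r}$ vanish. Let $(v,h)$ be the coordinates of the present node of cell $j$, so that $|h|=\tau^j$. The link and the arms $r=-1,2$ give

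$$|v_{j,-1}|\le|v_{j+1,2}|+\tau^{j+1},\qquad|v|\le2|v_{j,-1}|+3\tau^j,\qquad|v_{j,2}|\le|v|+3\tau^j.$$

Since $\tau\le1/16$, induction from the bottom cell yields $|v_{j,2}|\le7\tau^j$ and

$$|v_{j,-1}|\le8\tau^{j+1}.\tag{11}$$

The four bars at the present node have the strains $\omega_r=q_r/|q_r|$. Give the absent node the coordinates $(v+\tau^j\dot v,\ h+\tau^j\dot h)$, with $\dot v,\dot h\in\mathbb C$ still to be chosen, and put

$$d_0=\dot h,\qquad d_r=-\frac{\dot v}{r}-\frac{\sigma\dot h}{r^2}\quad(r\ne0).$$

Let $z=\sigma^2/8$. Take $Z$ diagonal, with the entry $z\tau^{2j}$ at $h_j^A$ for every absent $A_j$, and with zeros elsewhere. We show that, under the hypothesis of (a), the left side of (5) is at most $1-\tau$.

*Step 2: $B_j$ is absent.* Choose $\dot v=0$ and $\dot h=-\tau\omega_0$. The strain of the absent brace has modulus $1-\tau$. By the table and (11), the absent arms have strains

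$$\frac{r^2}{r^2+\beta^2}\,(\omega_r+d_r+\Delta_r),\qquad|d_r|\le\tau,\quad|\Delta_r|\le8\tau.$$

The first factor is at most $1-\beta^2/5=1-10\tau$. These strains therefore have modulus at most $(1-10\tau)(1+9\tau)\le1-\tau$. The term with $Z$ vanishes for all four bars.

*Step 3: $A_j$ is absent.* Now the four absent bars have strains $\omega_r+d_r+\Delta_r$, with $|\Delta_r|\le\beta^2+8\tau\le2\beta^2$. By (9), the term with $Z$ equals $z(\chi_r-\Phi(t))$, where

$$\chi_0=1,\qquad\chi_r=\sigma^2/r^4\quad(r\ne0).$$

Put $\chi=\sum_r\pi_r\chi_r$. Since $t_j\le t-\delta$, Lemma 4.1 gives

$$\chi\le\Phi(t_j)+\sigma^2\le\Phi(t)-\sigma^2.\tag{12}$$

We choose $\dot v,\dot h$ so that

$$2\operatorname{Re}(\bar\omega_rd_r)=z(\chi-\chi_r),\qquad r=-1,0,1,2.\tag{13}$$

For $r=0$, take $\dot h=z(\chi-1)\omega_0/2$, so that $|\dot h|\le z/2$. Because $\omega_{-1}=1$ and $\omega_1=\mathrm i$, the equations for $r=-1$ and $r=1$ determine $\operatorname{Re}\dot v$ and $\operatorname{Im}\dot v$. Each has modulus at most $z$, and hence $|d_r|\le2z$ for all $r$.

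It remains to check $r=2$. By (10), the sum $\sum_r\pi_r\bar\omega_rd_r$ is a multiple of

$$-\dot v\,(\bar q_1+\bar q_2-\bar q_{-1})+\dot h\Big(\bar q_0-\sigma\sum_{r\ne0}\frac{\bar q_r}{|r|}\Big)=0.$$

Thus both sides of (13) have $\pi$-weighted sum zero. As $\pi_2>0$, the fourth equation follows from the other three.

Since $|\omega_r+d_r|\le5/4$ and $|\Delta_r|\le1/2$, the error $\Delta_r$ increases the squared strain by at most $3|\Delta_r|\le6\beta^2$. From (12) and (13),

$$\begin{aligned}|\omega_r+d_r+\Delta_r|^2+z(\chi_r-\Phi(t))&\le1+z(\chi-\Phi(t))+4z^2+6\beta^2\\&\le1-\frac{\sigma^4}{8}+\frac{\sigma^4}{16}+\frac{6\sigma^4}{100}\\&=1-\frac{\sigma^4}{400}\le1-\tau.\end{aligned}$$

*Step 4: the eigenvalue.* Put $l_i'=1$ for stays and $l_i'=l_i$ otherwise, and define

$$K'=\sum_{i\in I_\xi}\frac{|q_i|}{l_i'}\,b_ib_i^T.$$

For $0<\eta\le1$ we have $K(x^\xi)\succeq K'$, and $K'$ is also defined at $\eta=0$. Let $T$ be the square matrix with rows $b_i^T$, $i\in I_\xi$, restricted to the nodes of $I_\xi$. At $\eta=0$ we have $K'\succeq\sigma T^TT$ on these nodes, since $|q_i|\ge\sigma$ and $l_i'\le1$.

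Let $W_j\ge\tau^j$ be the total volume incident with a present node $A_j$. Its brace has volume $\Phi(t_j)W_j$. Under the hypothesis of (b), Lemma 4.1 gives $\Phi(t)\le(1-\sigma)\Phi(t_j)$ for $A_j\in S'$. By (9), every $u\in\mathbb R^{S'}$ then satisfies

$$\Phi(t)\,u^T\widetilde M(x^\xi)u\le(1-\sigma)\sum_{A_j\in S'}\Phi(t_j)W_j\,(h_j^A/\tau^j)^2\le(1-\sigma)\,u^TK'u.$$

Hence

$$K'-\Phi(t)\widetilde M(x^\xi)\succeq\sigma^2T^TT\quad\text{on }\mathbb R^{S'}.\tag{14}$$

Under the hypothesis of (c), consider the diagonal entry of $K(x^\xi)-\Phi(t)\widetilde M(x^\xi)$ at $h_j^A$. No stay contributes to it. By the calculation in (12), its value at $\eta=0$ is

$$\tau^{-2j}W_j(\chi-\Phi(t))\le-\sigma^2.\tag{15}$$

*Step 5: positive $\eta$.* Keep $Z$ and the coordinates of the absent nodes fixed. The forces are $T^{-T}f$, and the remaining coordinates of $u$ are obtained from (4) by applying $T^{-1}$. They are continuous at $\eta=0$, as are $x^\xi$ and $K'$. The margins in Steps 2 and 3 and in (14) and (15) do not depend on $t$, and $t$ enters only through the bounded factor $\Phi(t)$. Since there are finitely many words, determinacy and (a)–(c) hold for all sufficiently small $\eta>0$.

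For the last assertion, observe that all coefficients of the polynomials $b_i$, $l_i$, $\widetilde M_i$ are rational numbers of encoding length polynomial in $L$. By Cramer's rule, $\|T^{-1}\|\le2^{\operatorname{poly}(L)}$ at $\eta=0$, uniformly in $\xi$. By the Neumann series, this bound at most doubles, and $|q_i|\ge\sigma/2$ holds, on an interval $0\le\eta\le2^{-\operatorname{poly}(L)}$.

The left sides of (5), (14) and (15) are formed from these quantities by a fixed number of matrix or entrywise sums and products, moduli, and divisions. The divisors are the $|q_i|$ and the $l_i'\ge\tau^{k+1}$. Hence these left sides are Lipschitz in $\eta$ on that interval, with constant $2^{\operatorname{poly}(L)}$. The margins $\tau$, $\sigma^2\|T^{-1}\|^{-2}$ and $\sigma^2$ are at least $2^{-\operatorname{poly}(L)}$, and the assertion follows. □

The determinate sets of the words $(0,\dots,0)$ and $(1,\dots,1)$ together cover all free nodes. Thus the tower satisfies the standing assumption $K(\mathbf 1)\succ0$.

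### 4.4 Counting the jumps

**Theorem 4.3.** *For every $k\ge1$, and for lumped as well as consistent mass matrices, there is a planar ground structure of one material with $10k$ free nodes, $4k$ of them optional, $24k$ bars, two load cases and $M_0=0$, for which the following assertions hold.*

*(a) There are $2^k$ disjoint intervals of positive length consisting of skipped thresholds. On each of them the solution of $(\mathrm P_{\rm vol})$ is unique and constant. The corresponding volumes satisfy $V_0<V_1<\dots<V_{2^k-1}$.*

*(b) The function $\lambda^*$ has at least $2^k-1$ jumps, and the Pareto front has at least $2^k$ connected components.*

*(c) For $V_{\min}<V\le V_{2^k-1}$, the convergence $\lambda^*_\varepsilon(V)\to\lambda^*(V)$ fails exactly at the jumps.*

*Proof.* Take the double of the tower with

$$g_j=2^{2^{-j}},\qquad\theta_j=1/g_j,\qquad\delta=2^{-k-2},$$

and with $\eta\le\eta_0$. Then (8) holds, and

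$$\log_2t_j=\sum_{j'<j}\xi_{j'}2^{-j'}+2^{-j}.$$

For $\nu=0,\dots,2^k-1$, let $\xi$ be the word with $\sum_j\xi_j2^{-j}=\nu2^{-k}$, and consider

$$2^{\nu2^{-k}}+\delta\le t\le2^{(\nu+1)2^{-k}}-\delta.$$

This interval has positive length, since $2^{-k}\ln2>2\delta$. If $\xi_j=1$, then $\log_2t_j\le\nu2^{-k}$, so $t_j\le t-\delta$. If $\xi_j=0$, then $\log_2t_j\ge(\nu+1)2^{-k}$, so $t_j\ge t+\delta$.

By Proposition 4.2(a), (b) and Proposition 3.2(a), the design $x^\xi$ is the unique solution of $(\mathrm Q_{\lambda(t)})$, and it is slack. By Lemma 3.1, $\lambda(t)$ is skipped.

If $(x,y)$ solves $(\mathrm P_{\rm vol})$, equality in (3) shows that $(x+y)/2$ is the multiple of $x^\xi$ with $c=1$. In particular, $x$ and $y$ are supported in $I_\xi$. Equality in (3) and strict convexity of (6) then give $x=y$, which proves uniqueness.

The design belonging to a larger $\nu$ is feasible for $(\mathrm Q_{\lambda(t)})$ and differs from $x^\xi$. It therefore has a strictly larger value of $J$, which completes (a). Assertion (b) follows from (2) and Corollary 2.3.

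For (c), notice that $\lambda^*(V-)\le\lambda(2)$ in the stated range. By Theorem 2.4 it suffices to prove $\Lambda\ge\lambda(2)$.

Let $x$ be the design of the word $(1,\dots,1)$. Proposition 4.2(b) gives $\lambda_{\min}(x)>\lambda(2)$. Let $y$ equal one on the bars at $A_1,\dots,A_k$ and zero elsewhere. On the coordinates of these nodes, and at $\eta=0$, formula (9) gives

$$K(y)-\Phi(2)\widetilde M(y)\succeq(1-4\Phi(2))K(y)\succ0.$$

After decreasing $\eta$ if necessary, the left side remains positive definite there. Lemma 2.1 now yields a design containing every node of the tower, with eigenvalue at least $\lambda(2)$. Using it in both copies proves $\Lambda\ge\lambda(2)$. □

Together with Theorem 2.2(a), this shows that for two load cases and $N_0=4k$ the largest possible number of jumps lies between $2^{N_0/4}-1$ and $2^{N_0}-1$.

**Remark 4.4.** Theorem 4.3 is a worst-case result. The cells shrink very rapidly, and we make no claim about regular grids. The second load case is used essentially in (13), where $\omega_{-1}$ and $\omega_1$ must be linearly independent over $\mathbb R$. We do not know whether a single load case can produce exponentially many jumps. ◊

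## 5 An Extension: the complexity of finding a skipped threshold

Before replacing one formulation by the other on a range of thresholds, a designer might wish to check that none of them is skipped. This leads to the following problem.

**The skipped threshold problem.** The input is a planar ground structure as at the beginning of Section 4, with rational nodes, two rational loads, $M_0=0$ and $\overline\gamma=1$, together with rational numbers $0<\lambda_-<\lambda_+$. Decide whether $[\lambda_-,\lambda_+]$ contains a skipped threshold.

**Theorem 5.1.** *The skipped threshold problem is NP-hard, for lumped as well as consistent mass matrices.*

*Proof.* We reduce from the NP-complete problem Subset Sum: given positive integers $a_0,\dots,a_k$, is there $\xi\in\{0,1\}^k$ with $\sum_{j\ge1}a_j\xi_j=a_0$? Put

$$a=\sum_{j=0}^ka_j,\qquad\zeta=\frac{4^{-k}}{100a^2},\qquad\delta=\frac\zeta{100}.$$

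We build two towers with $k+1$ cells each, using an auxiliary number $g_0$:

$$\begin{aligned}&\text{first tower:}&&g_0=1+\zeta a_0,&&g_j=1+4^{-j},\\&\text{second tower:}&&g_0=1,&&g_j=(1+4^{-j})(1+\zeta a_j),\end{aligned}\qquad j=1,\dots,k.$$

In each tower put

$$\theta_j=\frac1{g_0g_j}\quad(j\le k),\qquad g_{k+1}=1,\qquad\theta_{k+1}=\frac1{g_0(1+\zeta/4)}.$$

Condition (8) holds. Use a common $\eta=2^{-p(L)}$ from Proposition 4.2, so that both towers have the same function $\lambda(t)$.

Delete $B_{k+1}$ and its four bars from each tower. Proposition 4.2 remains valid for words with $\xi_{k+1}=0$, which we identify with words of length $k$, and $K(\mathbf 1)\succ0$ still holds. Every design of finite compliance contains $A_{k+1}$, because no other route carries the vertical load at $P_{k+1,1}$.

For each tower define

$$G(\xi)=g_0\prod_{j=1}^kg_j^{\xi_j},$$

and call $[G(\xi),(1+\zeta/4)G(\xi)]$ the *window* of $\xi$. Then

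$$t_j=G(\xi_1,\dots,\xi_{j-1},1,0,\dots,0)\quad(j\le k),\qquad t_{k+1}=(1+\zeta/4)G(\xi).\tag{16}$$

*Position of the windows.* Put $E(\xi)=\sum_j\xi_j\ln(1+4^{-j})$. Since

$$\ln(1+4^{-j})-\sum_{j'>j}4^{-j'}\ge\Big(\frac78-\frac13\Big)4^{-j},$$

the numbers $E(\xi)$ increase in lexicographic order, with steps of at least $4^{-k}/2$. In either tower, the logarithm of the window of $\xi$ lies in $[E(\xi),E(\xi)+2\zeta a]$. Consequently all windows lie in $[1,2]$ and are ordered lexicographically. Windows of different words, from either tower, are more than $\zeta/2$ apart.

The logarithmic length of a window lies between $\zeta/5$ and $\zeta/4$. For a fixed word, the two values of $\ln G(\xi)$ differ by $\zeta(\sum_ja_j\xi_j-a_0)$, up to an error of at most $\zeta^2a^2/2\le\zeta/200$. If $\xi$ solves the instance, its two windows therefore overlap in an interval longer than $2\delta$. Otherwise they are more than $\zeta/2>2\delta$ apart.

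*Behavior of one tower.* Let $t\in[g_0,4]$ have distance at least $\delta$ from all endpoints of the windows of this tower. Let $\xi$ be the last word with $G(\xi)\le t$. For $j\le k$, (16) gives $t_j\le t-\delta$ if $\xi_j=1$, and $t_j\ge t+\delta$ if $\xi_j=0$. Thus $I_\xi$ is certified at $\lambda(t)$. There are two cases.

- If $t$ lies in a window, then $t_{k+1}\ge t+\delta$. By Propositions 4.2(b) and 3.2(a), problem $(\mathrm Q_{\lambda(t)})$ has a slack solution.
- If $t$ lies in no window, then $t_{k+1}\le t-\delta$. By Proposition 4.2(b), (c), we may apply Proposition 3.2(b) with the node $A_{k+1}$. There is no slack solution.

*The reduction.* Place the two towers side by side, and take the double of this ground structure. Problem $(\mathrm Q_\lambda)$ for the pair splits into the problems for the two towers. By Lemma 3.1, $\lambda$ is skipped if and only if both of them have a slack solution. Choose rational numbers

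$$\lambda_-\in[\lambda(1+\zeta a_0),\lambda(1+4^{-k})],\qquad\lambda_+\in[\lambda(2),\lambda(4)].$$

By Lemma 4.1, this requires only polynomially many digits of the square roots in $\Phi$. All nodes and loads are rational, and they too can be computed in polynomial time.

Suppose that $\xi$ solves the instance, and let $t$ be the midpoint of the overlap of its two windows. Since $\xi\ne0$, we have $1+4^{-k}\le t\le2$. Thus $\lambda(t)$ lies in $[\lambda_-,\lambda_+]$, and it is skipped.

If the instance has no solution, any two windows of different towers are more than $2\delta$ apart. Every $t\in[1+\zeta a_0,4]$ then has distance at least $\delta$ from all windows of at least one tower. Hence no threshold in $[\lambda_-,\lambda_+]$ is skipped. □

The reduction uses numbers with polynomially many digits, so it does not establish NP-hardness in the strong sense.
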